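# Local SGD with Large Stepsizes: Tight Bounds on Arbitrarily Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

For arbitrarily heterogeneous data, the standard guarantees for Local SGD need a stepsize of order $1/(LH)$, where $H$ is the number of local steps. We determine the worst-case error for stepsizes between $1/(LH)$ and $1/L$, measuring variance and heterogeneity only at the optimum. With exact gradients and stepsize $1/L$, the worst-case neighborhood in function value is exactly $(H-1)^2\sigma_{\rm dif}^2/(2L)$. For strongly convex clients, the neighborhood in squared distance is linear in $H$, not quadratic, and has no factor of $L$.

Consequently, with exact gradients and $R\le L/\mu$ communication rounds, the best synchronization schedule reaches squared distance $\Theta(\sigma_{\rm dif}^2/(\mu^2R))$. For $R$ up to order $\sqrt{L/\mu}$, this beats accelerated minibatch methods by a factor of order $R$, even when they start from the one-shot average. All our lower bounds for Local SGD hold in dimension two.

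## 1 Introduction

Local SGD saves communication by letting each of $M$ nodes take several steps before the models are averaged. It is applied to the problem

$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big\},\qquad f_m(x)=\mathbb E_{z\sim\mathcal D_m}f_m(x,z).$$

> **Algorithm 1 (Local SGD).** The inputs are a stepsize $\gamma$, a common starting point $x_0$, and synchronization times $0=t_0<t_1<\dots<t_R=T$. At step $t$, node $m$ draws an independent $z_t^m\sim\mathcal D_m$ and sets $x_{t+1}^m=x_t^m-\gamma\nabla f_m(x_t^m,z_t^m)$. If $t+1$ is a synchronization time, all the $x_{t+1}^m$ are replaced by their mean.

The steps from $t_p$ to $t_{p+1}$ form an *epoch* of length $H_p=t_{p+1}-t_p$. We write

$$H=\max_pH_p,\qquad \hat x_t=\frac1M\sum_mx_t^m,\qquad \bar x_T=\frac1T\sum_{t<T}\hat x_t,\qquad B=\|x_0-x_*\|,$$

where $x_*$ minimizes $f$.

Khaled, Mishchenko and Richtárik (2020), cited below as KMR, showed that no similarity between clients is needed. Let $\sigma_{\rm dif}^2$ be the mean squared norm of the stochastic gradients at $x_*$. For convex $L$-smooth losses and $H,M\ge2$, their Theorem 5 gives

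$$\mathbb Ef(\bar x_T)-f(x_*)\lesssim\frac{B^2}{\gamma T}+\frac{\gamma\sigma_{\rm dif}^2}{M}+L\gamma^2(H-1)^2\sigma_{\rm dif}^2\qquad\text{if }\ \gamma\le\frac1{8L(H-1)}.\tag{1}$$

Here and below, $\lesssim$ and $\gtrsim$ hide absolute constants.

Under the condition in (1), a whole epoch has a smaller total stepsize than one ordinary gradient step. The heterogeneous experiments of KMR instead use $\gamma=1/L$, and they find that local steps help when only moderate accuracy is needed. We ask how far (1) extends toward that stepsize, and whether the observed advantage survives in the worst case.

## 2 Related Work

### 2.1 Small Stepsizes

Koloskova et al. (2020) separated sampling noise from heterogeneity in (1) and treated strongly convex objectives. They also use $\gamma=O(1/(LH))$. Their initial error therefore decays like $\exp(-\Theta(R/\kappa))$, where $\kappa=L/\mu$, which gives little information when $R\ll\kappa$.

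Lower bounds were proved by Woodworth et al. (2020), Glasgow et al. (2022) and Patel et al. (2024). Together these settle the tuned rate in the convex case.

### 2.2 Large Stepsizes

Most results for larger stepsizes add an assumption:

- uniformly bounded gradient dissimilarity (Woodworth et al., 2020);
- similar Hessians (Patel et al., 2025, 2026);
- interpolation, meaning $\sigma_{\rm dif}=0$ (Qin et al., 2022);
- quadratic losses (Charles and Konečný, 2021);
- separable logistic losses (Crawshaw et al., 2025).

For strongly convex clients, a contraction argument gives a neighborhood of squared radius $O(\sigma_{\rm dif}^2/\mu^2)$ (Malinovsky et al., 2020). Averaging the local minimizers once already achieves this order. Wang et al. (2022) bound the error through a separate quantity, the average drift at the optimum. We know of no earlier result giving the middle row of Table 1 for general clients.

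**Table 1.** Order of the neighborhood for exact gradients, $H\ge2$ and $\gamma\le1/L$.

| $\eta=\gamma H$ | Function value | Squared distance | Status |
|---|---|---|---|
| $\eta\lesssim1/L$ | $L\eta^2\sigma_{\rm dif}^2$ | $\kappa\eta^2\sigma_{\rm dif}^2$ | Known upper bounds |
| $1/L\lesssim\eta\le1/\mu$ | $L\eta^2\sigma_{\rm dif}^2$ | $\eta\sigma_{\rm dif}^2/\mu$ | **This work, tight** |
| $\eta\ge1/\mu$ | $L\sigma_{\rm dif}^2/\mu^2$ | $\sigma_{\rm dif}^2/\mu^2$ | Known upper bounds |

Our proofs borrow several ideas.

- The middle row resembles bounds for stochastic proximal point methods (Asi and Duchi, 2019).
- Shifting by gradients at the optimum comes from the analysis of random reshuffling (Mishchenko et al., 2020).
- Using an earlier iterate as the comparator follows Shamir and Zhang (2013).
- Theorem 4 rests on a discrete version of the regularization estimate for gradient flows (Brezis, 1973).
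- Two quadratics at a small angle appear in Patel et al. (2024), and noise acting on a piecewise quadratic appears in Glasgow et al. (2022).

## 3 Settings and Contributions

**Assumption 1.** The function $f$ has a minimizer $x_*$, and each $f_m$ is $\mu$-strongly convex for some $\mu\ge0$.

**Assumption 2.** Almost surely, $f_m(\cdot,z)$ is convex and $L$-smooth. Moreover, $\mathbb E\nabla f_m(x,z)=\nabla f_m(x)$, and $\nabla f_m(x_*,z)$ has a finite second moment.

These conditions follow from the assumptions of KMR, and all our examples also satisfy theirs. Define

$$\zeta_m=\nabla f_m(x_*),\qquad \sigma_m^2=\mathbb E\|\nabla f_m(x_*,z)-\zeta_m\|^2,$$

$$\zeta^2=\frac1M\sum_m\|\zeta_m\|^2,\qquad \sigma^2=\frac1M\sum_m\sigma_m^2 .$$

Then $\sigma_{\rm dif}^2=\sigma^2+\zeta^2$. With exact gradients we call the method Local GD, and $\sigma_{\rm dif}=\zeta$.

**The contributions** are the following.

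1. We give matching upper and lower bounds beyond the stepsize restriction in (1) (Theorems 1–3).
2. We find the exact worst-case neighborhood of Local GD at $\gamma=1/L$, for every $H$ (Theorem 4).
3. We determine what Local GD can achieve in $R\le\kappa$ rounds, over all stepsizes $\gamma\le1/L$ and all synchronization schedules (Theorems 5 and 6). The resulting rate separates it from both minibatch methods and one-shot averaging (Proposition 1).

## 4 Convergence Theory

### 4.1 Upper Bounds

The usual analysis bounds the disagreement between nodes by following it forward from the start of an epoch. That step needs $\gamma LH\lesssim1$. We instead compare each local iterate with the *end* of its epoch. The disagreement at the end needs no separate bound, because averaging subtracts it from the mean squared distance to $x_*$.

**Lemma 1.** Suppose Assumptions 1 and 2 hold and $\gamma\le1/L$. Consider an epoch of length $h$ that starts at $x$ and ends at $x^+$. Set

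$$\Delta=\gamma^2h\sigma^2+\gamma^2h^2\zeta^2,\qquad \Lambda=\|x-x_*\|^2-\mathbb E\|x^+-x_*\|^2+48\Delta .$$

Then $\Lambda\ge0$. Counting time from the start of the epoch,

$$\sum_{t<h}\mathbb E[f(\hat x_t)-f(x_*)]\le\Big(\frac4\gamma+60Lh\Big)\Lambda.\tag{2}$$

If also $\gamma\mu h\le1$, then

$$\mathbb E\|x^+-x_*\|^2\le\Big(1-\frac{\gamma\mu h}{45}\Big)\|x-x_*\|^2+48\Delta.\tag{3}$$

**Theorem 1.** Under Assumptions 1 and 2, for every $\gamma\le1/L$ and all synchronization times,

$$\mathbb Ef(\bar x_T)-f(x_*)\le(4+60\gamma LH)\Big(\frac{B^2}{\gamma T}+48\gamma\sigma^2+48\gamma H\zeta^2\Big).$$

**Corollary 1.** If $H\ge2$ and $\frac1{8L(H-1)}\le\gamma\le\frac1L$, then

$$\mathbb Ef(\bar x_T)-f(x_*)\lesssim\frac{LHB^2}{T}+L\gamma^2H\sigma^2+L\gamma^2H^2\zeta^2 .$$

Thus (1) holds up to $\gamma=1/L$ once the term $LHB^2/T$ is added.

**Theorem 2.** Under Assumptions 1 and 2 with $\mu>0$, for every $\gamma\le1/L$ and all synchronization times,

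$$\mathbb E\|\hat x_T-x_*\|^2\le e^{-\gamma\mu T/45}B^2+\frac{2160}{\mu}\Big(\gamma\sigma^2+\min\Big\{\gamma H,\frac1\mu\Big\}\zeta^2\Big).$$

**Dependence on $H$.** The initial error decays with the number of gradient steps, however rarely the nodes communicate. The neighborhood grows only linearly in $H$.

### 4.2 Lower Bounds and the Exact Constant

**Theorem 3.** Let $M$ be even and $L\ge2\mu$. Run $R\ge2$ epochs of length $H$, with

$$\gamma\le1/L,\qquad\gamma L(H-1)\ge1/8,\qquad\gamma\mu H\le1 .$$

Take suprema over problems in dimension at most two that satisfy Assumptions 1 and 2 with parameters at most $B,\sigma,\zeta$.

(a) We have $\ \sup\mathbb E[f(\bar x_T)-f(x_*)]\gtrsim L\gamma^2H\sigma^2+L\gamma^2H^2\zeta^2$.

(b) If $\mu=0$, then also $\ \sup\mathbb E[f(\bar x_T)-f(x_*)]\gtrsim LHB^2/T$.

(c) If $\gamma\mu T\ge1$, then $\ \sup\mathbb E\|\hat x_T-x_*\|^2\gtrsim e^{-3\gamma\mu T}B^2+(\gamma\sigma^2+\gamma H\zeta^2)/\mu$.

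Part (b) is essentially known (Qin et al., 2022; Patel et al., 2024), and we include it for completeness. In this range, every term of Corollary 1 and Theorem 2 is necessary. The lower bounds do not decrease with $M$, so these stepsizes give no worst-case speedup in the number of nodes.

**Theorem 4.** Let each $f_m$ be convex and $L$-smooth, and let $f$ have a minimizer. For all synchronization times, Local GD with $\gamma=1/L$ satisfies

$$\frac1R\sum_{p=0}^{R-1}\big[f(\hat x_{t_p})-f(x_*)\big]\le\frac{LB^2}{2R}+\frac{(H-1)^2\sigma_{\rm dif}^2}{2L}.$$

Neither constant can be lowered. In particular, for every $H$, $\sigma_{\rm dif}$ and $\delta\in(0,1)$, there are two quadratics on $\mathbb R^2$ with the following property. With epochs of length $H$, the synchronized iterates converge to a point whose error is $(1-\delta)(H-1)^2\sigma_{\rm dif}^2/(2L)$.

### 4.3 Fewer Rounds than the Condition Number

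Long epochs remove the initial error quickly, and short epochs have a small neighborhood. We therefore let the epochs shrink.

**Theorem 5.** Suppose Assumptions 1 and 2 hold with $\mu,\zeta>0$. Let $\gamma\le1/L$ and $2\le R\le\kappa$. Choose

$$H_0=\Big\lceil\frac4{\gamma\mu}\log\Big(2+\frac{\mu B}\zeta\Big)\Big\rceil,\qquad H_p=\Big\lfloor\frac{180}{\gamma\mu(p+180)}\Big\rfloor\quad(1\le p<R).$$

Then $T\lesssim\frac1{\gamma\mu}\log\big(R(2+\mu B/\zeta)\big)$. If $\tilde x$ is the mean of $\hat x_t$ over $t_{\lfloor R/2\rfloor}\le t<T$, then

$$\mathbb E\|\hat x_T-x_*\|^2\lesssim\frac{\zeta^2}{\mu^2R}+\frac{\gamma\sigma^2}\mu,\qquad \mathbb Ef(\tilde x)-f(x_*)\lesssim\frac{L\zeta^2}{\mu^2R^2}+\frac{L\gamma\sigma^2}{\mu R}.$$

The parameters $B$ and $\zeta$ may be replaced by upper bounds throughout. Up to logarithms, Woodworth et al. (2020) obtain the heterogeneity term in the second bound with $\zeta$ replaced by a dissimilarity bound valid at *every* point. Such a bound is infinite for two quadratics with different Hessians.

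**Theorem 6.** Let $M$ be even, $\kappa\ge2$ and $1\le R\le\kappa$. There is a quadratic problem on $\mathbb R^2$, with exact gradients and $B\le\zeta/\mu$, for which the following holds. For every $\gamma\le1/L$ and every schedule with at most $R$ epochs, every convex combination $x$ of $\hat x_0,\dots,\hat x_T$ satisfies

$$\|x-x_*\|^2\gtrsim\frac{\zeta^2}{\mu^2R},\qquad f(x)-f(x_*)\gtrsim\frac{L\zeta^2}{\mu^2R^2}.$$

For equal epochs, a function-value term of this order appears in the lower bound of Woodworth et al. (2020). Here one problem defeats all schedules in both error measures.

**Corollary 2.** There are absolute constants $c_0,C_0>0$ with the following property. Let $M$ be even, $B\ge\zeta/\mu$ and $C_0\zeta^2/(\mu L)\le\varepsilon\le c_0\zeta^2/\mu^2$. With the best $\gamma\le1/L$ and the best schedule, the worst-case number of rounds that Local GD needs to reach squared distance $\varepsilon$ is

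$$\Theta\Big(\frac{\sigma_{\rm dif}^2}{\mu^2\varepsilon}\Big).$$

**Comparison with minibatch methods.** With exact gradients, a minibatch method evaluates $\nabla f$ once per round. Its iterates satisfy $x^r\in x^0+\operatorname{span}\{\nabla f(x^0),\dots,\nabla f(x^{r-1})\}$. This class includes Nesterov's accelerated method.

**Proposition 1.** Let $1\le R\le\sqrt\kappa/8$. There is a quadratic problem on $\ell_2$, with two nodes and heterogeneity at most $\zeta$, on which every minibatch method started from the mean of the local minimizers has

$$\|x^R-x_*\|^2\ge\frac{\zeta^2}{36\mu^2}.$$

Our upper bounds hold in any Hilbert space, so Local GD is better on this problem by a factor of order $R$.

## 5 Discussion

The heterogeneous experiments of KMR use exact gradients, regularized clients and $\gamma=1/L$. Theorems 2 and 4 cover that setting. Corollary 2 and Proposition 1 show that an advantage at moderate accuracy needs no similarity assumption. We report no new experiments.

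The results have three limits.

- The constant is exact only for Local GD at $\gamma=1/L$.
- The function-value upper bounds concern averages. We do not determine the last-iterate function value.
- Theorem 6 is a lower bound for Algorithm 1, not for all algorithms. Accelerated dual methods with exact local solves reach squared distance $O(1/R^2)$ (Beck and Teboulle, 2014).

# Supplementary Material

## 6 Basic Facts and Notation

Translate so that $x_*=0$. Write $\operatorname{avg}$ for the mean over $m$, so that $\operatorname{avg}\zeta_m=0$. Define

$$D_m(x)=f_m(x)-f_m(0)-\langle\zeta_m,x\rangle,\qquad Q_m(x)=\langle\nabla D_m(x),x\rangle .$$

Then

$$f(x)-f(0)=\operatorname{avg}D_m(x),\qquad Q_m\ge D_m\ge0,\qquad Q_m(x)\ge\mu\|x\|^2 .$$

Every convex $L$-smooth function $\phi$ satisfies (Nesterov, 2004, Theorem 2.1.5)

$$\phi(u)\ge\phi(v)+\langle\nabla\phi(v),u-v\rangle+\frac1{2L}\|\nabla\phi(u)-\nabla\phi(v)\|^2.\tag{4}$$

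In particular, $\|\nabla D_m\|^2\le2LD_m$. Smoothness and Young's inequality then give

$$D_m(u)\le2D_m(v)+L\|u-v\|^2.\tag{5}$$

Decompose a stochastic gradient as $\nabla f_m(x,z)=e+\xi+\zeta_m$, where

$$e=\nabla f_m(x,z)-\nabla f_m(0,z),\qquad \xi=\nabla f_m(0,z)-\zeta_m .$$

Adding (4) for $f_m(\cdot,z)$ at the pairs $(x,0)$ and $(0,x)$ gives $\|e\|^2\le L\langle e,x\rangle$. Hence

$$\mathbb Ee=\nabla D_m(x),\qquad\mathbb E\|e\|^2\le LQ_m(x),\qquad\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2=\sigma_m^2.\tag{6}$$

All iterates therefore have finite second moments. We also use $\|a+b\|^2\le\frac54\|a\|^2+5\|b\|^2$, and we write $\mathbb E_t$ for expectation given the samples drawn before step $t$.

## 7 Proofs of the Upper Bounds

### 7.1 Preliminary Lemmas

**Lemma 2.** Let $x_0,\dots,x_h$ be SGD iterates on node $m$, started from a fixed point, with $\gamma\le1/L$. Put

$$\eta=\gamma h,\qquad P_m=\gamma\sum_{t<h}\mathbb EQ_m(x_t),\qquad\Delta_m=\gamma^2h\sigma_m^2+\eta^2\|\zeta_m\|^2 .$$

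Then

$$\frac1h\sum_{t<h}\mathbb E\|x_h-x_t\|^2\le10(P_m+\Delta_m),\tag{7}$$

$$\mathbb E\|x_h+\eta\zeta_m\|^2\le\|x_0\|^2-\tfrac12P_m+47\Delta_m.\tag{8}$$

*Proof.* Fix $t<h$. For $j\ge t$, convexity gives

$$-\langle\nabla D_m(x_j),x_j-x_t\rangle\le D_m(x_t)-D_m(x_j)\le Q_m(x_t).$$

Together with (6), this yields

$$\mathbb E_j\|x_{j+1}-x_t\|^2\le\|x_j-x_t\|^2+2\gamma Q_m(x_t)+2\gamma\|\zeta_m\|\|x_j-x_t\|+3\gamma^2\big(LQ_m(x_j)+\sigma_m^2+\|\zeta_m\|^2\big).$$

Let $u=\max_{t\le j\le h}\mathbb E\|x_j-x_t\|^2$. Summing over $j$ and using $\gamma L\le1$,

$$u\le2\eta\,\mathbb EQ_m(x_t)+2\eta\|\zeta_m\|\sqrt u+3P_m+3\Delta_m .$$

The second term is at most $u/2+2\Delta_m$. Thus $u\le4\eta\,\mathbb EQ_m(x_t)+6P_m+10\Delta_m$, and averaging over $t$ proves (7).

For (8), put $y_t=x_t+\gamma t\zeta_m$, so that $y_{t+1}=y_t-\gamma(e_t+\xi_t)$. By (6) and $\gamma L\le1$,

$$\mathbb E_t\|y_{t+1}\|^2\le\|y_t\|^2-\tfrac34\gamma Q_m(x_t)-2\gamma^2t\langle\nabla D_m(x_t),\zeta_m\rangle+5\gamma^2\sigma_m^2.\tag{9}$$

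Since $-\gamma\nabla D_m(x_t)=\mathbb E_t[y_{t+1}-y_t]$, summation by parts shows that the inner-product terms have expected sum

$$2\gamma\sum_{t=1}^{h-1}\mathbb E\langle y_h-y_t,\zeta_m\rangle=2\gamma\sum_{t=1}^{h-1}\Big(\mathbb E\langle x_h-x_t,\zeta_m\rangle+\gamma(h-t)\|\zeta_m\|^2\Big).$$

By Cauchy–Schwarz and (7), this is at most

$$2\eta\|\zeta_m\|\sqrt{10(P_m+\Delta_m)}+\eta^2\|\zeta_m\|^2\le\tfrac14(P_m+\Delta_m)+41\Delta_m .$$

Summing (9) over $t<h$ now proves (8). ∎

**Lemma 3.** If $\mu>0$ and $\gamma\le1/L$, then for all synchronization times and all $t$,

$$\mathbb E\|\hat x_t\|^2\le e^{-\gamma\mu t/2}B^2+\frac{18\zeta^2}{\mu^2}+\frac{10\gamma\sigma^2}\mu .$$

*Proof.* By (6), one local step from $x$ satisfies

$$\mathbb E\|x-\gamma\nabla f_m(x,z)\|^2\le\|x\|^2-\tfrac34\gamma Q_m(x)-2\gamma\langle\zeta_m,x\rangle+5\gamma^2(\sigma_m^2+\|\zeta_m\|^2).$$

Use $-2\langle\zeta_m,x\rangle\le\frac\mu4\|x\|^2+\frac4\mu\|\zeta_m\|^2$ and $\gamma\le1/\mu$. The right side is then at most

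$$(1-\gamma\mu/2)\|x\|^2+9\gamma\|\zeta_m\|^2/\mu+5\gamma^2\sigma_m^2 .$$

Synchronization does not increase $\operatorname{avg}\|x_t^m\|^2$, and this quantity bounds $\|\hat x_t\|^2$. Average over $m$ and iterate. ∎

### 7.2 Proof of Lemma 1

Let $x_h^m$ be the local iterates just before averaging. Put $y^m=x_h^m+\eta\zeta_m$, where $\eta=\gamma h$. Then $x^+=\operatorname{avg}x_h^m=\operatorname{avg}y^m$. Define

$$P=\operatorname{avg}P_m,\qquad U=\mathbb E\operatorname{avg}\|y^m-x^+\|^2 .$$

The variance decomposition and (8) give $\mathbb E\|x^+\|^2+U\le\|x\|^2-P/2+47\Delta$. Equivalently,

$$P/2+U+\Delta\le\Lambda.\tag{10}$$

In particular, $\Lambda\ge0$.

Let $V_t=\operatorname{avg}\|x_t^m-\hat x_t\|^2$. We have $V_t\le\operatorname{avg}\|x_t^m-x^+\|^2$ and

$$x_t^m-x^+=(x_t^m-x_h^m)-\eta\zeta_m+(y^m-x^+).$$

By (7) and (10),

$$\frac1h\sum_{t<h}\mathbb EV_t\le30(P+\Delta)+3\Delta+3U\le60\Lambda .$$

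By (5), $f(\hat x_t)-f(0)\le2\operatorname{avg}Q_m(x_t^m)+LV_t$. The expected sum over the epoch is therefore at most $2P/\gamma+60Lh\Lambda$. Since $P\le2\Lambda$, this proves (2).

For each $t<h$,

$$\|x^+\|^2\le2\operatorname{avg}\|x_t^m\|^2+2\operatorname{avg}\|x_h^m-x_t^m\|^2 .$$

Average over $t$ and multiply by $\mu\eta\le1$. Using $Q_m(x)\ge\mu\|x\|^2$, (7) and (10), we obtain

$$\mu\eta\,\mathbb E\|x^+\|^2\le2P+20(P+\Delta)\le44\Lambda .$$

Thus $(1+\mu\eta/44)\,\mathbb E\|x^+\|^2\le\|x\|^2+48\Delta$. Since $(1+\mu\eta/44)^{-1}\le1-\mu\eta/45$, inequality (3) follows. ∎

### 7.3 Proofs of Theorems 1 and 2

For Theorem 1, apply (2) to each epoch, conditionally on its starting point. Because $\Lambda\ge0$, we may replace $h$ by $H$ in the prefactor. The distance terms telescope, and the values of $\Delta$ sum to at most $T\gamma^2(\sigma^2+H\zeta^2)$. Divide by $T$ and apply Jensen's inequality.

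For Theorem 2, Lemma 3 handles the case $\gamma\mu H>1$. Otherwise, put

$$d_p=\mathbb E\|\hat x_{t_p}\|^2,\qquad N=2160(\gamma\sigma^2+\gamma H\zeta^2)/\mu .$$

Inequality (3) gives $d_{p+1}-N\le(1-\gamma\mu H_p/45)(d_p-N)$. Iterating proves the claim. ∎

### 7.4 Proof of the Upper Bound in Theorem 4

Divide all functions by $L$, so that $L=\gamma=1$. Fix a node $m$ and an epoch of length $h$, with local iterates $x_0,\dots,x_h$. Put

$$e_t=\nabla D_m(x_t),\qquad y_t=x_t+t\zeta_m,\qquad G_t=D_m(x_t)-\tfrac12\|e_t\|^2 .$$

Then $x_t-x_{t+1}=e_t+\zeta_m$ and $y_{t+1}=y_t-e_t$.

Apply (4) to $D_m$ at the pairs $(u,v)=(0,x_t)$, $(x_t,0)$ and $(x_t,x_{t+1})$. This gives, respectively,

$$\langle e_t,x_t\rangle\ge G_t+\|e_t\|^2,\qquad G_t\ge0,\qquad G_t\ge G_{t+1}+\langle e_{t+1},e_{t+1}+\zeta_m\rangle .$$

The first inequality implies

$$\|y_{t+1}\|^2\le\|y_t\|^2-2G_t-\|e_t\|^2-2t\langle e_t,\zeta_m\rangle.\tag{11}$$

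The other two imply

$$\sum_{t=1}^{h-1}G_t\ge\sum_{t=1}^{h-1}(t-1)\langle e_t,e_t+\zeta_m\rangle .$$

Sum (11) over $0\le t<h$, and note that $2G_0+\|e_0\|^2=2D_m(x_0)$. We obtain

$$\begin{aligned}\|y_h\|^2&\le\|x_0\|^2-2D_m(x_0)-\sum_{t=1}^{h-1}(2t-1)\big(\|e_t+\zeta_m\|^2-\|\zeta_m\|^2\big)\\&\le\|x_0\|^2-2D_m(x_0)+(h-1)^2\|\zeta_m\|^2 .\end{aligned}$$

The next synchronized iterate is the mean of the vectors $y_h$ over the nodes. By Jensen's inequality,

$$\|\hat x_{t_{p+1}}\|^2\le\|\hat x_{t_p}\|^2-2\big[f(\hat x_{t_p})-f(0)\big]+(H-1)^2\zeta^2 .$$

Sum over $p$ and undo the scaling. Sharpness is proved in Section 8.3. ∎

### 7.5 Proof of Theorem 5

Put $a_p=180/(p+180)$. For $1\le p<R$, we have $a_p\ge1/R\ge1/\kappa\ge\gamma\mu$. Therefore

$$a_p/2\le\gamma\mu H_p\le a_p\le1,\qquad\gamma LH_p\ge1/2.\tag{12}$$

The bound on $T$ follows from the harmonic sum.

Let $d_p=\mathbb E\|\hat x_{t_p}\|^2$, and define

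$$\tilde d_p=d_p-2160\gamma\sigma^2/\mu,\qquad K=48\cdot180^2\zeta^2/\mu^2 .$$

We claim that $\tilde d_p\le K/(p+180)$ for $1\le p\le R$. Lemma 3 gives $\tilde d_1\le19\zeta^2/\mu^2$, which is the base case. For the inductive step, write $n=p+180$. By (3) and (12),

$$\tilde d_{p+1}\le\Big(1-\frac{\gamma\mu H_p}{45}\Big)\tilde d_p+48\gamma^2H_p^2\zeta^2\le\Big(1-\frac2n\Big)\frac Kn+\frac K{n^2}\le\frac K{n+1}.$$

This proves the distance bound.

For $\lfloor R/2\rfloor\le p<R$, each $H_p$ is within absolute constant factors of $1/(\gamma\mu R)$. Also, $4/\gamma\le8LH_p$ by (12). Summing (2) over these epochs and applying Jensen's inequality gives

$$\mathbb Ef(\tilde x)-f(0)\lesssim\frac LR\Big(d_{\lfloor R/2\rfloor}+\frac{\zeta^2}{\mu^2R}+\frac{\gamma\sigma^2}\mu\Big).$$

Substituting the bound on $d_{\lfloor R/2\rfloor}$ completes the proof. ∎

## 8 Proofs of the Lower Bounds

### 8.1 Two Examples

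Throughout, $\gamma\le1/L$ and $L\ge2\mu$. Put $q=1-\gamma\mu$. Since $\gamma\mu\le1/2$, we have $q\ge4^{-\gamma\mu}$. For $s,c>0$ with $s^2+c^2=1$, let $n_\pm=(\pm c,s)$. Write $x=(v,w)\in\mathbb R^2$.

**The quadratic example.** Give half of the nodes the function $f_+$ and half the function $f_-$, with exact gradients, where

$$f_\pm(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\langle n_\pm,x\rangle^2\pm\zeta v .$$

Then $x_*=0$, the heterogeneity is $\zeta$, and

$$f(v,w)-f(0)\ge\tfrac12Ls^2w^2.\tag{13}$$

**Lemma 4.** If an epoch starts at $(0,w)$, the mean iterate after $j$ steps is $\big(0,\,(1-\alpha_j)w+\zeta sc\beta_j\big)$, where

$$1-\alpha_j=s^2(1-\gamma L)^j+c^2q^j,\qquad\beta_j=\gamma\sum_{i<j}\big[q^i-(1-\gamma L)^i\big]\ge0 .$$

If $\gamma L(j-1)\ge1/8$, then $\beta_j\ge\min\{\gamma j,1/\mu\}/528$, with the convention $1/0=\infty$.

*Proof.* The Hessian of $f_+$ has eigenvalue $L$ along $n_+$ and eigenvalue $\mu$ along $(s,-c)$. In this basis, the local iterate has coordinates

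$$(1-\gamma L)^jsw-\gamma\zeta c\sum_{i<j}(1-\gamma L)^i,\qquad-q^jcw-\gamma\zeta s\sum_{i<j}q^i .$$

Its $w$-coordinate is $s$ times the first expression minus $c$ times the second. The iterate for $f_-$ is its reflection under $v\mapsto-v$. This proves the formula.

For the bound, let $k=\min\{j-1,\lfloor1/(\gamma\mu)\rfloor\}$. Then $\gamma Lk\ge1/8$ and $\gamma k\ge\frac12\min\{\gamma j,1/\mu\}$. We also have $1-\gamma L\le q(1-\gamma L/2)$. Each integer $i\in[k/2,k]$ therefore satisfies

$$q^i-(1-\gamma L)^i\ge q^i(1-e^{-\gamma Li/2})\ge\tfrac14(1-e^{-1/32})\ge\tfrac1{132}.$$

There are at least $k/2$ such integers, which proves the bound. ∎

**The noisy example.** For a unit vector $n$ and a uniform random sign $z$, define

$$\phi_n(x,z)=\frac\mu2\|x\|^2+\frac\lambda2\langle n,x\rangle_+^2+\sigma z\langle n,x\rangle,\qquad\lambda=L-\mu .$$

Each sample is $\mu$-strongly convex and $L$-smooth. The expected loss is minimized at $0$, and the gradient variance is $\sigma^2$.

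**Lemma 5.** Under the conditions of Theorem 3, run SGD on $\phi_n$ from a random point $x_0$ independent of the new samples. Put $\rho=\gamma\sigma\sqrt H/46$. Then $\mathbb Ex_j=q^j\mathbb Ex_0-\nu_jn$ for some $\nu_j\ge0$, and

$$\nu_H\ge\big(\rho-|\mathbb E\langle n,x_0\rangle|\big)/68 .$$

*Proof.* Put $u_j=\langle n,x_j\rangle$ and $S=\sum_{j<H}\mathbb E(u_j)_+$. The update is

$$x_{j+1}=qx_j-\gamma\big(\lambda(u_j)_++\sigma z_j\big)n .$$

Thus $\nu_j=\gamma\lambda\sum_{i<j}q^{j-1-i}\mathbb E(u_i)_+\ge0$. Since $q^H\ge1/4$, we have $\nu_H\ge\gamma\lambda S/4$.

Let $Z_j=-\gamma\sigma\sum_{i<j}q^{j-1-i}z_i$. For $j<H$,

$$(u_j)_+\ge(q^ju_0+Z_j)_+-\gamma\lambda\sum_{i<H}(u_i)_+ .$$

The variables $u_0$ and $Z_j$ are independent. Jensen's inequality in $u_0$ therefore gives

$$\mathbb E(u_j)_+\ge\mathbb E(Z_j)_+-|\mathbb Eu_0|-\gamma\lambda S .$$

Khintchine's inequality states that $\mathbb E|\sum_ia_iz_i|\ge(\sum_ia_i^2/2)^{1/2}$. By symmetry of $Z_j$, it follows that $\mathbb E(Z_j)_+\ge\gamma\sigma\sqrt j/(8\sqrt2)$. Also, $\sum_{j<H}\sqrt j\ge H^{3/2}/4$ for $H\ge2$. Summing over $j<H$ gives

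$$(1+\gamma\lambda H)S\ge H(\rho-|\mathbb Eu_0|).$$

Finally, $\gamma\lambda H\ge1/16$, so $\gamma\lambda H/(1+\gamma\lambda H)\ge1/17$. This proves the claim when its right side is positive. Otherwise the claim follows from $\nu_H\ge0$. ∎

### 8.2 Proof of Theorem 3

Put $\eta=\gamma H$. It suffices to give one problem for each term. The starting point is $x_0=0$ unless stated otherwise.

**(a), heterogeneity.** Use the quadratic example with $s^2=1/2$. By Lemma 4, every synchronized iterate after $x_0$ has $w\ge\zeta\eta/1056$. Within an epoch, the mean $w$-coordinate stays at least $c^2q^H\ge1/8$ times its starting value. Since $R\ge2$, the $w$-coordinate of $\bar x_T$ is $\gtrsim\zeta\eta$. Now apply (13).

**(a), noise.** In dimension one, give half of the nodes $\phi_1$ and the others $Lx^2/2$. Then $f(x)-f(0)\ge Lx^2/4$. Let $b_p=-\mathbb E\hat x_{t_p}$. By Lemma 5 and induction, $b_p\ge0$ and

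$$b_{p+1}\ge\frac12\Big(\frac{b_p}4+\frac{\rho-b_p}{68}\Big)\ge\frac\rho{136}.$$

Within epoch $p$, we have $\mathbb E\hat x_t\le-b_p/8$. Hence $|\mathbb E\bar x_T|\gtrsim\rho$, and Jensen's inequality gives an error $\gtrsim L\gamma^2H\sigma^2$.

**(b).** Use the quadratic example with $\mu=\zeta=0$, $s^2=1/(2R)$ and $x_0=(0,B)$. Every mean iterate has $w\ge c^{2R}B\ge B/2$. By (13), the error is at least $LB^2/(16R)$.

**(c), initial error.** Take $f_m(x)=\mu x^2/2$ and $x_0=B$. The squared distance is $q^{2T}B^2\ge e^{-3\gamma\mu T}B^2$.

For the remaining two terms, set $s^2=\mu\eta/2$. Note that $\mu\eta/2\le1-q^H\le\mu\eta$ and $\mu\eta R\ge1$.

**(c), heterogeneity.** In the quadratic example, $\mu\eta/4\le\alpha_H\le2\mu\eta$. By Lemma 4, the final $w$-coordinate is

$$\big(1-(1-\alpha_H)^R\big)\frac{\zeta sc\beta_H}{\alpha_H}\gtrsim\frac{\zeta s}\mu\gtrsim\zeta\sqrt{\eta/\mu}.$$

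**(c), noise.** Give half of the nodes $\phi_{n_+}$ and half $\phi_{n_-}$. The reflection $v\mapsto-v$ exchanges the two groups and preserves the law of the process. Hence $\mathbb E\hat x_{t_p}=(0,-b_p)$ for some $b_p$. Lemma 5 gives $b_p\ge0$ and

$$b_{p+1}\ge(1-\alpha)b_p+\frac{s\rho}{68},\qquad\alpha=1-q^H+\frac{s^2}{68}.$$

Here $\mu\eta/2\le\alpha\le\min\{1,2\mu\eta\}$. Therefore $b_R\gtrsim s\rho/(\mu\eta)$, and $\mathbb E\|\hat x_T\|^2\ge b_R^2\gtrsim\gamma\sigma^2/\mu$. ∎

### 8.3 Sharpness in Theorem 4

For $f_m(x)=Lx^2/2$, the left side equals $LB^2/(2R)$ and $\sigma_{\rm dif}=0$. So the first constant is exact.

For the second, use the quadratic example with $\mu=0$, $\gamma=1/L$, $s^2=\delta$ and $x_0=0$. Lemma 4 gives $\alpha_H=s^2$ and $\beta_H=(H-1)/L$. The synchronized iterates converge to $(0,w_\infty)$, where $w_\infty=\zeta c(H-1)/(Ls)$. The error at this point is

$$\tfrac12Ls^2w_\infty^2=(1-\delta)\frac{(H-1)^2\zeta^2}{2L}.\qquad∎$$

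### 8.4 Proof of Theorem 6

Use the quadratic example with

$$s^2=\frac1{2R},\qquad x_0=(0,w_0),\qquad w_0=\frac{\zeta sc}{1056\mu}.$$

Any $\hat x_t$ is obtained by applying the map of Lemma 4 at most $R$ times, with the last epoch possibly cut short. Consider one application, of length $j$, to a value $w>0$.

*Case $\gamma j\ge2/(\mu R)$.* Since $R\le\kappa$, we have $\gamma Lj\ge2$, so $\gamma L(j-1)\ge1$. Let $\bar\eta=\min\{\gamma j,1/\mu\}$. Then $\mu\bar\eta\ge1/R$ and $\alpha_j\le s^2+\mu\bar\eta\le2\mu\bar\eta$. By Lemma 4, the fixed point $\zeta sc\beta_j/\alpha_j$ of the map is at least $w_0$. The new value is therefore at least $\min\{w,w_0\}$.

*Case $\gamma j<2/(\mu R)$.* The new value is at least $c^2q^jw\ge c^24^{-2/R}w$.

By induction, every $\hat x_t$ has $w$-coordinate at least

$$(c^24^{-2/R})^Rw_0\ge\frac{w_0}{32}\gtrsim\frac\zeta{\mu\sqrt R}.$$

The same holds for convex combinations. This gives the distance bound, and (13) gives the function-value bound. ∎

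### 8.5 Proof of Proposition 1

We use Theorem 2.1.13 of Nesterov (2004). For $\mu'>0$ and $\kappa'>1$, it provides a quadratic $f$ on $\ell_2$ with $\mu'I\preceq\nabla^2f\preceq\kappa'\mu'I$ and a starting point $x^0\ne x_*$. Every sequence satisfying the span condition then obeys

$$\|x^R-x_*\|^2\ge\Big(\frac{\sqrt{\kappa'}-1}{\sqrt{\kappa'}+1}\Big)^{2R}\|x^0-x_*\|^2 .$$

Take $\mu'=2\mu$ and $\kappa'=\kappa/4$. Translate and rescale so that $f(x)=\frac12\langle x,Ax\rangle$ and $\|x^0\|=\zeta/(3\mu)$. For a vector $g$, write $f$ as the mean of

$$f_1(x)=\tfrac12\langle x,(2A-\mu I)x\rangle+\langle g,x\rangle,\qquad f_2(x)=\tfrac\mu2\|x\|^2-\langle g,x\rangle .$$

Both functions are $\mu$-strongly convex and $L$-smooth, and the heterogeneity is $\|g\|$. The mean of their minimizers is $Wg$, where

$$W=\tfrac12\big(\mu^{-1}I-(2A-\mu I)^{-1}\big)\succeq\frac1{3\mu}I .$$

Choose $g=W^{-1}x^0$. Then $\|g\|\le\zeta$, and the one-shot average is $x^0$. Since $\sqrt{\kappa'}\ge4R$,

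$$\|x^R-x_*\|^2\ge\Big(1-\frac1{2R}\Big)^{2R}\frac{\zeta^2}{9\mu^2}\ge\frac{\zeta^2}{36\mu^2}.\qquad∎$$
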